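\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ls}{\lambda_\star}
\newcommand{\hl}{\hat\lambda}

\title{Sensorless Control of the Levitated Ball:\\ A Short Proof via Force Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensorless control of a levitated ball uses only the voltage and the current of the coil. For known plant parameters, Bobtsov, Pyrkin, Ortega and Vedyakov gave a solution that rests on a fifth-degree regression model and assumes bounded signals and two excitation conditions. We reach their conclusions without the regression model and without either excitation condition. The key fact is that, on a bounded trajectory, the mean magnetic force equals the weight of the ball. It yields a flux observer with two states, which converges on every bounded trajectory that stays below the magnet. When this observer replaces the original flux estimator, the observation and position errors vanish along every closed-loop solution with bounded state and input. For a constant set point and a small enough initial observer gain, solutions starting near the equilibrium are bounded and converge exponentially. We also prove the theorem for the original controller, and show that for a constant set point no solution meets its hypotheses.
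\end{abstract}

\section{Introduction}

The current in the coil of a magnetic levitation (MagLev) system is proportional to the product of the flux and the air gap. A controller without a position sensor has to separate these two factors. That this can be done for the linearized model is classical \citep{VB}. For the nonlinear model of the levitated ball, \citet{YOSZ} inject a probing signal. \citet{BOBaut,BOB} avoid probing. They integrate Faraday's law, derive a polynomial regression for the unknown constant of integration, and estimate this constant by dynamic regressor extension and mixing (DREM). The main result of \citet{BOB} is that the resulting observer, in closed loop with a feedback-linearizing controller (FLC), regulates the ball locally, provided that the signals are bounded and two excitation conditions hold.

Later designs also depend on excitation. \citet{OBRF} immerse the levitated ball in a state-affine system, which gives a regression with fourteen parameters, to be identified under interval excitation. The algebraic observers of \citet{YOZBP} handle polynomial outputs under interval excitation or observability of a lifted system.

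In this paper we use no regression. If the momentum is bounded, the time average of the squared flux is a known constant, and this fixes the constant of integration. The same fact makes the flux persistently exciting, which is what the speed and position observers need. Hence, for known parameters, the observer converges whenever the state is bounded and the ball stays below the magnet. The closed loop converges if the input is bounded too.

The speed and position observers and the FLC are those used in \citet{BOB}; only the flux estimator is new. Correcting a flux integrator by the mismatch with a known magnitude is familiar from synchronous motors \citep{OPALN}. There the magnitude is known at each instant, whereas here it is known only on average. We extract the average with a decreasing gain, as in stochastic approximation \citep{RM}, and let the accumulated residual set this gain, in the spirit of \citet{DHS}.

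Section~\ref{sec2} gives the model and the result to be proved. Section~\ref{sec3} constructs the observer and Section~\ref{sec4} closes the loop. Section~\ref{sec5} lists limitations and open questions. The appendix is needed only for the statements about the original DREM estimator.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\epsilon_t$ for any exponentially decaying signal, and $C$ for positive constants independent of time. We set $\sgn 0=0$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\section{Model and Problem Formulation}
\label{sec2}

The levitated ball obeys
\begin{equation}\label{sys}
\dot\lambda=u-Ri,\qquad \dot Y=\frac pm,\qquad
\dot p=\frac{\lambda^2}{2k}-mg,\qquad ki=(c-Y)\lambda .
\end{equation}
The state $x:=\col(Y,p,\lambda)$ consists of the position $Y\in(-\infty,c)$, the momentum and the flux. The voltage $u$ and the current $i$ are measured, and the positive constants $R,m,k,c,g$ are known. The problem and the assumptions below are those of \citet{BOB}. Both assumptions refer to solutions defined for all $t\ge0$.

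\medskip\noindent\textbf{State Observer Problem.}
Find a finite-dimensional system, driven by $u$ and $i$, whose output $\hat x=\col(\hat Y,m\hat v,\hl)$ makes the error
\[
e=\col(e_\lambda,e_v,e_Y):=\col(\hl-\lambda,\ \hat v-\dot Y,\ \hat Y-Y)
\]
tend to zero.

\medskip\noindent\textbf{Assumption A1.} The state $x$ is bounded.

\smallskip\noindent\textbf{Assumption A2.} The signals $u$ and $\dot Y$ are bounded.

\medskip
For a constant set point $Y_\star<c$, put
\[
\ls:=\sqrt{2kmg},\qquad x_\star:=\col(Y_\star,0,\ls),\qquad \tilde x:=x-x_\star .
\]
The main result of \citet[Proposition~9]{BOB} concerns the controller of Section~\ref{sec4} with the flux estimator recalled in the appendix. It assumes A1, A2, $\hl\notin\cL_2$ and $\Delta\notin\cL_2$, where $\Delta$ is the determinant formed by DREM. It makes two claims:
\begin{itemize}
\item[(i)] the closed loop consists of the observer error equations and $\dot{\tilde x}=A\tilde x+\epsilon_t$, with $A$ Hurwitz;
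\item[(ii)] $e$ and $\tilde x$ tend to zero if they are small enough at $t=0$.
\end{itemize}

Our proof rests on the force balance, that is, the third equation of \eqref{sys} written as
\begin{equation}\label{bal}
\lambda^2-\ls^2=2k\dot p .
\end{equation}

\section{State Observer of the 1-dof MagLev System}
\label{sec3}

We estimate first the flux and then the mechanical coordinates.

\subsection{Flux observer}

The force balance does not see the sign of $\lambda$, but the current does: $\sgn\lambda=\sgn i$ because $Y<c$. It therefore suffices to estimate $|\lambda|$, whose derivative $(u-Ri)\sgn i$ is measured.

\begin{prop}\label{flux}
Consider \eqref{sys} under A1, and the observer
\begin{equation}\label{obs}
\dot\xi=(u-Ri)\sgn i+\frac\sigma r,\qquad \dot r=|\sigma|,\qquad
\sigma:=\ls^2-\xi|\xi|,\qquad \hl:=\xi\sgn i ,
\end{equation}
with any $\xi(0)\in\mathbb R$ and $r(0)>0$. Then $\hl$ is bounded and $e_\lambda\to0$.
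\end{prop}

\begin{proof}
Put $d:=\xi-|\lambda|$ and $h:=\xi|\xi|-\lambda^2$. Since $e_\lambda=d\sgn i$, it is enough to study $d$. We have
\begin{equation}\label{err}
r\dot d=\sigma=-h-2k\dot p,\qquad h\sgn d\ge\tfrac12d^2 .
\end{equation}
The equalities follow from \eqref{obs} and \eqref{bal}. The inequality holds because $h=(\xi+|\lambda|)d$ when $\xi\ge0$, and $h=-(\xi^2+\lambda^2)$ when $\xi<0$.

If $d>\ls$ then $\sigma<0$, and if $d<-\sup|\lambda|$ then $\sigma>0$. Hence $d$, $\xi$ and $\sigma$ are bounded. The nondecreasing function $r$ thus grows at most linearly, so the solution exists for all time and $\int_0^\infty dt/r=\infty$.

Suppose that $r$ is bounded. Then $\sigma\in\cL_1$, so $d$ has a limit. By \eqref{err} and A1, $\int_0^th$ is bounded, and the inequality in \eqref{err} forces the limit to be zero.

Suppose that $r\to\infty$. Then $\theta:=d+2kp/r$ satisfies
\[
\theta-d\to0,\qquad r\dot\theta=-h-\frac{2kp|\sigma|}{r}=-h+o(1).
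\]
Fix $\varepsilon>0$. For large $t$, the condition $|\theta|\ge\varepsilon$ implies $h\sgn\theta\ge\varepsilon^2/8$, and hence $\frac{d}{dt}|\theta|\le-\varepsilon^2/(16r)$. As $\int_0^\infty dt/r=\infty$, the signal $\theta$ eventually enters $[-\varepsilon,\varepsilon]$ and stays there. Thus $\theta\to0$, and so $d\to0$.
\end{proof}

\subsection{Speed and position observers}

\begin{prop}\label{mech}
Consider \eqref{sys} under A1, and let $\hl$ be any bounded estimate with $e_\lambda\to0$. For $\gamma_v,\gamma_Y>0$ define
\begin{equation}\label{mobs}
\begin{aligned}
\dot\chi&=\frac{\hl^2}{2km}-g-\gamma_v\hl^2\hat v+2\gamma_vki(u-Ri),
\qquad \hat v=\chi-\gamma_vki\hl,\\
\dot{\hat Y}&=-\gamma_Y\hl^2\hat Y+\gamma_Y(c\hl-ki)\hl+\hat v .
\end{aligned}
\end{equation}
Then $e_v\to0$ and $e_Y\to0$ for all initial conditions.
\end{prop}

\begin{proof}
Differentiating $ki\lambda=(c-Y)\lambda^2$ gives
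\begin{equation}\label{pow}
\frac d{dt}(ki\lambda)=2ki\dot\lambda-\dot Y\lambda^2 .
\end{equation}
Let $e_\chi:=\chi-\dot Y-\gamma_vki\lambda$, so that $e_v=e_\chi-\gamma_vki\,e_\lambda$. From \eqref{mobs} and \eqref{pow},
\begin{equation}\label{merr}
\begin{aligned}
\dot e_\chi&=-\gamma_v\hl^2e_\chi+\Big[\gamma_v^2ki\hl^2+\Big(\frac1{2km}-\gamma_v\dot Y\Big)(\hl+\lambda)\Big]e_\lambda,\\
\dot e_Y&=-\gamma_Y\hl^2e_Y+\gamma_Y(c-Y)\hl\,e_\lambda+e_v .
\end{aligned}
\end{equation}
The coefficients of $e_\lambda$ are bounded. Since $p$ is bounded and $\hl^2-\lambda^2\to0$, integrating \eqref{bal} yields
\[
\int_s^t\hl^2\ \ge\ \tfrac12\ls^2(t-s)-C,\qquad 0\le s\le t .
\]
Both scalar equations in \eqref{merr} are therefore uniformly exponentially stable, and map inputs tending to zero to solutions tending to zero. We obtain, in turn, $e_\chi\to0$, $e_v\to0$ and $e_Y\to0$.
\end{proof}

Together, \eqref{obs} and \eqref{mobs} form an observer with four states that solves the State Observer Problem under A1 alone.

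\section{Sensorless Controller}
\label{sec4}

Let $Y_\star(t)<c$ be a reference of class $C^3$, and let $s^3+k_2s^2+k_1s+k_0$ be a Hurwitz polynomial with companion matrix $A$. The certainty-equivalent FLC is
\begin{equation}\label{flc}
\begin{aligned}
u&=\frac{km}{\hl}\,\hat v_{FL}+\frac Rk(c-\hat Y)\hl,\\
\hat v_{FL}&=Y_\star^{(3)}-k_2\Big(\frac{\hl^2}{2km}-g-\ddot Y_\star\Big)-k_1(\hat v-\dot Y_\star)-k_0(\hat Y-Y_\star).
\end{aligned}
\end{equation}
A closed-loop solution lies in the domain of the model and of this law, so $Y<c$ and $\hl\ne0$ along it. Put $\tilde Y:=Y-Y_\star$ and $\zeta:=\col(\tilde Y,\dot{\tilde Y},\ddot{\tilde Y})$. The following is our main result.

\begin{prop}\label{main}
Consider a solution of \eqref{sys}, \eqref{mobs}, \eqref{flc} that satisfies A1 and A2, where $\hl$ is generated either
\begin{itemize}
\item[(a)] by the observer \eqref{obs}, or
\item[(b)] by the original estimator \eqref{drem}, with $\Delta\notin\cL_2$.
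\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] The errors obey \eqref{merr} and $\dot\zeta=A\zeta+\col(0,0,\omega)$, with $|\omega|\le C|e|$.
\item[(ii)] $e\to0$ and $\zeta\to0$. If $Y_\star$ is constant, then $x\to\col(Y_\star,0,\ls\sgn\hl(0))$; in particular, $\tilde x\to0$ whenever $|e(0)|^2+|\tilde x(0)|^2<\ls^2/2$.
\end{itemize}
\end{prop}

\begin{proof}
We have $e_\lambda\to0$, by Proposition~\ref{flux} in case (a) and by Lemma~\ref{dlem} in case (b). By Proposition~\ref{mech}, $e\to0$ and all estimates are bounded.

The model gives $kmY^{(3)}=\lambda\dot\lambda=\hl(u-Ri)-e_\lambda\dot\lambda$. Substituting \eqref{flc}, we get the equation in (i) with
\[
\omega=-k_0e_Y-k_1e_v-\frac{k_2(\hl+\lambda)+2\dot\lambda}{2km}\,e_\lambda
+\frac{R\hl}{k^2m}\big[(c-Y)e_\lambda-\hl e_Y\big].
\]
The coefficients are bounded by A1 and A2. This proves (i), and $\zeta\to0$ follows because $A$ is Hurwitz.

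For constant $Y_\star$ this means that $Y\to Y_\star$, $p\to0$ and $\lambda^2\to\ls^2$. The estimate $\hl$ never vanishes and is continuous; in case (a), continuity holds because $\hl\ne0$ implies $i\ne0$. So $\hl$ keeps its sign, and $e_\lambda\to0$ gives $\lambda\to\ls\sgn\hl(0)$. Finally, the bound on the initial errors implies $|\hl(0)-\ls|<\ls$.
\end{proof}

This settles convergence. For the new observer we can also obtain the exponential rate in claim (i) of Section~\ref{sec2}, and remove A1 and A2 from claim (ii).

We use the local form of the closed loop for constant $Y_\star$. Near either equilibrium $\col(Y_\star,0,\pm\ls)$, the vector $\zeta$ is a smooth coordinate for $x$. With $X:=\col(\zeta,e_Y,e_\chi)$, the pair $(X,e_\lambda)$ is then a smooth coordinate for $(x,\hat x)$, and the equations for $\zeta$, $e_Y$ and $e_\chi$ read
\begin{equation}\label{loc}
\dot X=G(X,e_\lambda),\qquad G\text{ smooth},\qquad G(0,0)=0 .
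\end{equation}
The Jacobian $J:=\partial_XG(0,0)$ is block triangular, with diagonal blocks $A$, $-\gamma_Y\ls^2$ and $-\gamma_v\ls^2$. Hence it is Hurwitz.

\begin{prop}\label{expo}
Consider \eqref{sys}, \eqref{obs}, \eqref{mobs}, \eqref{flc} with constant $Y_\star<c$. There is $r_0>0$, depending only on the plant, the gains and $Y_\star$, such that the following hold for each $r(0)\ge r_0$.
\begin{itemize}
\item[(i)] Along every solution satisfying A1, A2 and $\hl(0)>0$, the signal $r$ is bounded and $e$, $\tilde x$, $\dot{\tilde x}$ decay exponentially. In particular, $\dot{\tilde x}=A\tilde x+\epsilon_t$.
\item[(ii)] There is $\delta>0$ such that every solution with $|e(0)|^2+|\tilde x(0)|^2\le\delta$ exists for all $t\ge0$ and satisfies the hypotheses of (i).
\end{itemize}
\end{prop}

\begin{proof}
Let $\|X\|^2$ be a quadratic Lyapunov function for $J$, and put $n:=\|X\|+|e_\lambda|$. After rescaling this norm, \eqref{loc} gives $\alpha,n_0>0$ such that
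\[
\tfrac d{dt}\|X\|\le-2\alpha\|X\|+\tfrac12\ls|e_\lambda|\qquad\text{when }n\le n_0 .
\]
Decrease $n_0$ so that, on this set, $Y<c$, $\lambda>0$, $\xi=\hl>0$ and $\beta:=\hl+\lambda-|\sigma|\in[\ls,3\ls]$. By \eqref{err}, the signal $w:=re_\lambda+2kp$ then satisfies $\dot w=-\beta e_\lambda$. Since $e_\lambda\sgn w\ge|e_\lambda|-4k|p|/r$, we get
\[
\tfrac d{dt}|w|\le-\ls|e_\lambda|+12k\ls|p|/r .
\]
As $p/m$ is a component of $X$, we can choose $r_0$ so that the last term is at most $\alpha\|X\|$ for $r\ge r_0$. Then, while $n\le n_0$, the function $U:=\|X\|+|w|$ satisfies
\[
\dot U\le-n/C,\qquad n/C\le U\le Crn,\qquad\text{and moreover}\quad \dot r\le Cn .
\]

If $n(0)$ is small enough, these bounds give $n(t)\le C^2r(0)n(0)<n_0$ for all $t$, which proves (ii). Under the hypotheses of (i), Proposition~\ref{main} gives $n\le n_0$ from some time on. The first bound yields $n\in\cL_1$, so $r$ is bounded. Then $\dot U\le-U/(C^2\sup r)$, and $n$ decays exponentially. So do $e$, $\tilde x$ and $\dot{\tilde x}$, which are smooth functions of $(X,e_\lambda)$ vanishing at the origin.
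\end{proof}

\begin{rem}
For the original controller, Proposition~\ref{main}(b) proves claim (ii) of Section~\ref{sec2} without assuming $\hl\notin\cL_2$. It also proves claim (i) in the linearizing coordinates $\zeta$, with a perturbation that tends to zero; the proof in \citet{BOB} likewise asserts only that the perturbation tends to zero. The literal form of (i), with $\tilde x$ and $\epsilon_t$, holds for that controller too, but vacuously: by Proposition~\ref{vac}, no solution with a constant set point meets its hypotheses. Propositions~\ref{flux}--\ref{expo} do not use this fact. With the observer \eqref{obs} and $r(0)\ge r_0$, both claims hold on a whole neighborhood of the equilibrium.
\end{rem}

\section{Conclusions and Future Research}
\label{sec5}

Boundedness of the state, which the original result already assumes, carries enough information to observe the levitated ball when its parameters are known. Through the force balance it determines the flux and excites the mechanical observers. The results here are analytical, and we report no simulations. Three questions remain.
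\begin{itemize}
\item On trajectories that keep moving, the gain $1/r$ may tend to zero and convergence may be slow. We prove a rate only for set-point regulation.
\item Far from the equilibrium, existence and boundedness of the closed-loop solution are still assumed. A global result would have to deal with the singularity of \eqref{flc} and the constraint $Y<c$.
\item We have not analyzed parameter errors or measurement noise, in particular their effect on $\sgn i$ and on $r$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aranovskiy et~al.(2017)]{ABOP}
Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2017). Performance enhancement of parameter estimators via dynamic regressor extension and mixing. \emph{IEEE Transactions on Automatic Control}, 62(7), 3546--3550.

\bibitem[Bobtsov et~al.(2018a)]{BOBaut}
Bobtsov, A., Pyrkin, A., Ortega, R., and Vedyakov, A. (2018a). A state observer for sensorless control of magnetic levitation systems. \emph{Automatica}, 97, 263--270. Preprint version: arXiv:1711.02733.

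\bibitem[Bobtsov et~al.(2018b)]{BOB}
Bobtsov, A., Pyrkin, A., Ortega, R., and Vedyakov, A. (2018b). Sensorless control of the levitated ball. arXiv:1811.07732.

\bibitem[Duchi et~al.(2011)]{DHS}
Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2121--2159.

\bibitem[Ortega et~al.(2011)]{OPALN}
Ortega, R., Praly, L., Astolfi, A., Lee, J., and Nam, K. (2011). Estimation of rotor position and speed of permanent magnet synchronous motors with guaranteed stability. \emph{IEEE Transactions on Control Systems Technology}, 19(3), 601--614.

\bibitem[Ortega et~al.(2024)]{OBRF}
Ortega, R., Bobtsov, A., Romero, J.G., and Fang, L. (2024). Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: A simple algebraic procedure. arXiv:2411.10965.

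\bibitem[Robbins and Monro(1951)]{RM}
Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22(3), 400--407.

\bibitem[Vischer and Bleuler(1993)]{VB}
Vischer, D. and Bleuler, H. (1993). Self-sensing active magnetic levitation. \emph{IEEE Transactions on Magnetics}, 29(2), 1276--1281.

\bibitem[Yi et~al.(2018)]{YOSZ}
Yi, B., Ortega, R., Siguerdidjane, H., and Zhang, W. (2018). An adaptive observer for sensorless control of the levitated ball using signal injection. \emph{57th IEEE Conference on Decision and Control}. arXiv:1804.02697.

\bibitem[Yi et~al.(2026)]{YOZBP}
Yi, B., Ortega, R., Zarina, O., Bobtsov, A., and Pyrkin, A. (2026). Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248.

\end{thebibliography}

\appendix
\section{The Original Flux Estimator}

The construction below is that of \citet{BOB}, and its mixing step is due to \citet{ABOP}. We write it so that no coefficient has to be expanded.

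Let $\dot\psi=u-Ri$, so that $\lambda=\psi+\eta$ for a constant $\eta$. Let $D:=d/dt$, $W:=\mu/(D+\mu)$ and $H:=\rho D/(D+\rho)$, with $\mu,\rho>0$. For a trial value $s$ of $\eta$ define
\[
\begin{aligned}
a&:=\frac{(\psi+s)^2}{2km}-g, & N&:=2ki\dot\psi-kD[i(\psi+s)],\\
f_1&:=W[(\psi+s)^2], & b_1&:=W[N+af_1/\mu],\\
f_2&:=W[f_1], & b_2&:=W[b_1+af_2/\mu].
\end{aligned}
\]
These are polynomials in $s$, and the filters act on each coefficient. The $f_j$ have degree at most two and the $b_j$ at most four. Put
\[
P(s):=2km\mu\,(b_1f_2-b_2f_1)=\sum_{j=0}^6P_j(t)s^j,\qquad
z:=H[P_0],\qquad \phi:=-H[\col(P_1,\dots,P_5)].
\]
Since $WD$ is proper, these signals are computed from $u$ and $i$ without differentiation, and they are bounded under A1 and A2.\footnote{The equation $P(\eta)=0$ is identity (A.18) of \citet{BOB}, whose expansion defines their regressors. We read that derivation with its misprints corrected: for instance, a derivative is missing from (A.11) and a factor $km$ from (A.18). Changing the initial conditions of the filters, or replacing $W[1]$ by $1$ as is done there, adds terms $\epsilon_t$ that affect neither proof below.}

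Let $\mathcal Z\in\mathbb R^5$ and $\Phi\in\mathbb R^{5\times5}$ have first rows $z$ and $\phi^\top$. Their other rows are the images of the first under four filters $\kappa_j/(D+\nu_j)$, with $\kappa_j,\nu_j>0$. Let $\Delta:=\det\Phi$, and let $\mathcal Y$ be the first entry of $\adj(\Phi)\mathcal Z$. The estimator is
\begin{equation}\label{drem}
\dot{\hat\eta}=\gamma\Delta(\mathcal Y-\Delta\hat\eta),\qquad \hl=\psi+\hat\eta,\qquad\gamma>0 .
\end{equation}

\begin{lem}\label{dlem}
Under A1 and A2, the estimator \eqref{drem} satisfies $\dot e_\lambda=-\gamma\Delta^2e_\lambda+\epsilon_t$ and $\dot e_\lambda\in\cL_1$. If also $\Delta\notin\cL_2$, then $e_\lambda\to0$.
\end{lem}

\begin{proof}
At $s=\eta$ we have $a=\ddot Y$ and, by \eqref{pow}, $N=\dot Y\lambda^2$. The product rule gives
\[
(D+\mu)[b_1-\dot Yf_1]=0,\qquad (D+\mu)[b_2-\dot Yf_2]=\mu(b_1-\dot Yf_1).
\]
Thus $b_j=\dot Yf_j+\epsilon_t$, and $P(\eta)=\epsilon_t$. The leading coefficient $P_6$ arises from constants by filtering and multiplication, so it is a constant plus $\epsilon_t$, and $H[P_6]=\epsilon_t$. Hence $\mathcal Z=\Phi\col(\eta,\dots,\eta^5)+\epsilon_t$ and $\mathcal Y=\Delta\eta+\epsilon_t$, which gives the error equation.

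Integrating $\frac d{dt}|e_\lambda|\le-\gamma\Delta^2|e_\lambda|+|\epsilon_t|$ shows that $\Delta^2e_\lambda\in\cL_1$. So $\dot e_\lambda\in\cL_1$ and $e_\lambda$ has a limit. If this limit is not zero, then $\Delta\in\cL_2$.
\end{proof}

Remark (R3) in the preprint version of \citet{BOBaut} anticipates that excitation is unlikely in regulation tasks. For this estimator it is impossible on bounded solutions.

\begin{prop}\label{vac}
If $Y_\star$ is constant, every solution of \eqref{sys}, \eqref{mobs}, \eqref{flc}, \eqref{drem} that satisfies A1 and A2 has $\Delta\in\cL_2$.
\end{prop}

\begin{proof}
Suppose that $\Delta\notin\cL_2$. By Proposition~\ref{main}, $(X,e_\lambda)\to0$, and \eqref{loc} holds on some half-line $[T,\infty)$. There
\[
\ddot X=(\partial_XG)\dot X+(\partial_{e_\lambda}G)\dot e_\lambda .
\]
The matrix $\partial_XG$ tends to the Hurwitz matrix $J$, and $\dot e_\lambda\in\cL_1$ by Lemma~\ref{dlem}. Hence $\dot X\in\cL_1$.

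The signals $\psi=\lambda-\eta$, $i$ and $\dot\psi=u-Ri$ are smooth functions of $(X,e_\lambda)$, so on $[T,\infty)$ they are bounded and have integrable derivatives. Sums, products and stable proper filters preserve this property, so each $\dot P_j$ is integrable there. Since $H=\frac{\rho}{D+\rho}D$, the first row $\phi^\top$ of $\Phi$ is in $\cL_1$. All entries of $\Phi$ are bounded, so $\Delta\in\cL_1\cap\cL_\infty\subset\cL_2$, a contradiction.
\end{proof}

\end{document}
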